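# Hyvärinen–Oja's ICA Learning Algorithm With Constant Learning Rates in High Dimension: Sharp Holding Times and Selection by Kurtosis Over Sixth Moment

Claude

*Autonomous unpublished manuscript*

***Abstract*—The deterministic discrete time (DDT) version of Hyvärinen–Oja's kurtosis-maximizing algorithm converges to a source determined by the initial value and the kurtoses. This paper finds how long the stochastic discrete time (SDT) algorithm keeps that source, and which source it prefers afterwards. The samples are independent in time, the source laws come from a fixed finite family of bounded laws, the parameters satisfy explicit nondivergence conditions, and the number $n$ of sources is large. Matching upper and lower bounds give the logarithm of the holding time, including its leading constant. It is of order $L/(\gamma\sqrt n)$, where $\gamma$ is the Hebbian gain and $L$ is the block size. For the kurtosis-minimizing algorithm, it is at least of order $L/\gamma$. From every initial value in an invariant set, the maximizing algorithm spends all but an exponentially small fraction of the long run near the sources with the largest ratio of kurtosis to sixth moment. The preferred source can be the least kurtotic one. A sharp threshold for logarithmically decreasing learning rates is also obtained.**

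***Index Terms*—Constant learning rate, exit time, independent component analysis (ICA), large deviations, stochastic discrete time (SDT) algorithm.**

## I. Introduction

Independent component analysis (ICA) recovers independent sources from their linear mixtures [3]. The one-unit algorithms of Hyvärinen and Oja [2] do this online, using a cubic Hebbian term and a penalty on the weight norm. Lv, Tan, Yi, and Huang [1] studied these algorithms with constant learning rates. They gave invariant sets for the SDT algorithms, and showed that the maximizing DDT algorithm selects the source with the largest product of kurtosis and squared initial overlap. They also remarked that the source distributions affect the choice made by the SDT algorithm, but gave no rule for this effect.

Other analyses of online ICA mainly treat the transient. Diffusion and high-dimensional limits are derived in [4]–[7]. For a normalized algorithm and equal kurtoses, Li and Jordan [8] prove error bounds over horizons polynomial in the inverse learning rate. Much longer horizons are needed to see an extracted source being lost.

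Noise-induced hopping between the basins of a learning rule was studied in [9], and the limitations of Fokker–Planck approximations in [10]. The closest rigorous results known to us are those of Azizian *et al.* [12], [13], based on the Freidlin–Wentzell theory [11]. They describe the long-run distribution and hitting times of stochastic gradient descent for a fixed problem as the learning rate tends to zero. The exponents are given by variational problems over paths.

In this paper, the exponent for Hyvärinen–Oja's algorithm is found explicitly for many bounded sources and independent samples. The estimates are uniform in the block size and in all admissible learning rates. They yield a simple selection rule, in which the initial value plays no role. They also show that the maximizing and minimizing algorithms, whose DDT analyses are parallel, hold their sources on different time scales.

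The proofs use exponential supermartingales and the control interpretation of relative entropy [14]. The effect of a few samples aligned with the weight vector on fourth moments is familiar from batch ICA; see [15]. Here, the exponent comes from a balance between such samples and ordinary fluctuations.

Section II states the assumptions. Section III gives the main results, and Section IV extends them to logarithmic learning rates. Examples and conclusions follow in Sections V and VI. All proofs are in the Appendix.

## II. Preliminaries and the Algorithms

Fix a finite family $\mathscr L$ of laws on $[-M,M]$ with zero mean and unit variance. The whitened input is $x=Bs$, where $B=(\mathbf b_1,\dots,\mathbf b_n)$ is orthogonal and $s_1,\dots,s_n$ are independent with laws in $\mathscr L$. Write
$$\kappa_i=Es_i^4-3,\qquad \mu_i=Es_i^6,\qquad Q=\{i:\kappa_i>0\}.$$
Each step uses $L\ge1$ fresh independent copies $x_l(k)$ of $x$:
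$$w(k+1)=w(k)+\eta\Big[\frac{\sigma b}{L}\sum_{l=1}^L x_l(k)\big(w(k)\cdot x_l(k)\big)^3+a\big(1-\|w(k)\|^2\big)w(k)\Big].\tag{1}$$
Here $\eta,a,b>0$ and $\sigma=\pm1$. For $L=1$, these are the two SDT algorithms of [1]. When $\sigma=1$, we assume $Q\ne\emptyset$.

Let $\Gamma=\operatorname{ess\,sup}\|x\|^4$. It is assumed throughout that
$$\eta a\le 1/2,\qquad b\Gamma/a\le0.4.\tag{2}$$
For comparison, [1] requires $\eta a<1$ and $b\Gamma/a<0.4074$ when $\sigma=1$. Put
$$\alpha=\eta a,\qquad\gamma=\eta b,\qquad\varepsilon=\gamma/L.$$
Since $\Gamma\ge n^2$, we have $\varepsilon\le\gamma\le0.4\,\alpha n^{-2}$. By Lemma 1, the set $S=\{w:0.4\le\|w\|\le\sqrt{5/3}\}$ is invariant.

Let $I(y)=\sup_\lambda\{\lambda\cdot y-\log Ee^{\lambda\cdot s}\}$ be the Cramér transform of $s$. Define
$$D=\sup_{y\ne0}\frac{\|y\|^4}{I(y)},\qquad V_j=\sqrt{\frac{2\kappa_j}{\mu_jD}}\quad(j\in Q).\tag{3}$$
By Lemma 2, $D$ is of order $n$. Thus $V_j$ is of order $n^{-1/2}$.

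*Definition 1:* Fix $\vartheta\in(0,\pi/4)$. Let $q_j(w)$ be the squared tangent of the angle between $w$ and the line through $\mathbf b_j$. The *cone* and the *core* of source $j$ are
$$\mathcal K_j=\{w\in S:q_j\le\tan^2\vartheta\},\qquad \mathcal C_j=\{w\in S:q_j\le n^{-3/4},\ |\|w\|-1|\le n^{-3/4}\}.$$
The *holding time* is $\tau_j=\inf\{k:w(k)\notin\mathcal K_j\}$.

For large $n$, the core contains the nonzero DDT equilibria on the line through $\mathbf b_j$, whose norm is $1+O(n^{-2})$.

Positive constants $c,C$ depend only on $\mathscr L$ and $\vartheta$, and may change from line to line. "Large $n$" means $n\ge n_0$, where $n_0$ may also depend on a tolerance $\delta$, but not on $\eta,a,b,L$.

## III. Long-Run Analysis

### A. Holding Times

*Theorem 1:* Suppose that $\sigma=1$, $j\in Q$, $\delta\in(0,1)$, and $n$ is large. If $w(0)\in\mathcal C_j$, then, with probability at least $1-e^{-\delta V_j/(2\varepsilon)}$,
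$$(1-\delta)\frac{L}{\eta b}\sqrt{\frac{2\kappa_j}{\mu_jD}}\ \le\ \log\tau_j\ \le\ (1+\delta)\frac{L}{\eta b}\sqrt{\frac{2\kappa_j}{\mu_jD}}.$$

The lower bound shows that the SDT algorithm stays near a DDT limit for an exponentially long time. The upper bound shows that this exponent cannot be improved.

### B. Selection of the Source

Let $J$ be the set of $j\in Q$ that maximize $\kappa_j/\mu_j$.

*Theorem 2:* Suppose that $\sigma=1$ and $n$ is large. For every $w(0)\in S$, the following statements hold almost surely.

1. The trajectory visits every $\mathcal C_j$, $j\in Q$, infinitely often, and lies outside all cones infinitely often. In particular, its direction does not converge.
2. The fraction of time spent away from the sources in $J$ satisfies
$$\limsup_{t\to\infty}\frac1t\,\#\Big\{k<t:w(k)\notin\bigcup_{j\in J}\mathcal K_j\Big\}\le\exp\Big(-\frac{cL}{\eta b\sqrt n}\Big).$$

A smaller learning rate or a larger block brings (1) closer to the DDT dynamics during the transient. Nevertheless, both make the bound in Theorem 2 stronger, so neither restores the DDT selection rule in the long run.

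### C. The Minimizing Algorithm

*Theorem 3:* Suppose that $\sigma=-1$, $\kappa_j<0$, and $n$ is large. If $w(0)\in\mathcal C_j$, then $\log\tau_j\ge cL/(\eta b)$ with probability at least $1-e^{-c/\varepsilon}$.

This exponent exceeds that of Theorem 1 by a factor of order at least $\sqrt n$.

## IV. Extension to Logarithmic Learning Rates

In [1], constant learning rates are compared experimentally with a rate of order $1/\log k$. Such rates have a threshold of the kind known in simulated annealing [16]. Let $V^*=\max_{j\in Q}V_j$ and $V^\circ=\max_{j\in Q\setminus J}V_j$, with $V^\circ=0$ if $J=Q$.

*Theorem 4:* Suppose that $\sigma=1$, $\delta\in(0,1)$, $n$ is large, and $w(0)\in S$. Let $\eta(k)b/L=\lambda/\log(k+k_0)$, where $k_0\ge2$ and $\eta(0)$ satisfies (2).

1. If $\lambda\ge(1+\delta)V^*$, then almost surely the trajectory lies outside all cones infinitely often.
2. If $V^\circ+\delta V^*\le\lambda\le(1-\delta)V^*$, then almost surely there is $j\in J$ such that $w(k)\in\mathcal K_j$ for all sufficiently large $k$.

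## V. Examples and Discussions

### A. Example 1

Let a source equal $\pm p^{-1/2}$ with probability $p/2$ each, and zero otherwise. Then $\kappa=1/p-3$ and $\kappa/\mu=p-3p^2$. Take $p=1/6$ for $s_1$ and $p=1/100$ for all other sources. This gives
$$\kappa_1=3,\quad\kappa_1/\mu_1=1/12,\qquad\kappa_i=97,\quad\kappa_i/\mu_i=0.0097\quad(i\ge2).$$
Started at $\mathbf b_2$, the DDT algorithm stays on the line through $\mathbf b_2$, a direction of maximal kurtosis. By Theorem 2, for large $n$ the maximizing SDT algorithm spends almost all of the long run near $\pm\mathbf b_1$, the unique least kurtotic source.

### B. Example 2

If all sources have the same scalar Cramér transform $I_0$, then
$$D=n\sup_{t\ne0}t^4/I_0(t).$$
The upper bound follows from $\|y\|^4\le n\sum_iy_i^4$, and the lower bound from taking equal coordinates. Theorem 1 then involves only two moments and a scalar maximization.

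### C. Discussion

The constant in Theorem 1 can be written as
$$V_j=\int_0^\infty\omega(q)\,dq,\qquad\omega(q)=\min\Big\{\frac{\kappa_j}{\mu_j},\frac1{2Dq^2}\Big\}.\tag{4}$$
Informally, the two terms are the costs of increasing the squared error $q$ in two ways. The first uses ordinary fluctuations, which a diffusion model describes. The second uses samples whose coordinates line up with the error vector. Such samples are very rare, but the cubic term amplifies them.

The second way becomes cheaper at an angle of order $n^{-1/4}$. Since this angle is small, the source being held enters the exponent only through $\kappa_j/\mu_j$. For $\sigma=-1$, aligned samples reduce the error, which explains Theorem 3.

The holding times are at least $\exp(cn^{3/2})$, and $n_0$ has not been estimated. The selection rule therefore concerns limiting behavior and is not a prediction for short simulations.

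## VI. Conclusion

For many bounded sources and independent samples, and under (2), the maximizing algorithm holds a source for $\exp\{(1+o(1))V_j/\varepsilon\}$ steps. In the long run, it selects sources by the ratio of kurtosis to sixth moment. This determines how far the DDT convergence result of [1] carries over to the stochastic algorithm in this setting.

## Appendix

We work with $z=B^Tw$, and write $r=\|z\|$, $u=z/r$, and $\Pi=\mathrm{Id}-uu^T$. A prime on a state variable denotes its next value, and $\langle\cdot\rangle$ denotes the average over a block. Put $G=\langle(u\cdot s)^3s\rangle$ and $\operatorname{sgn}0=1$.

Throughout, $n$ is large. The symbols $O$, $o$, and $\asymp$ refer to $n\to\infty$ with $\delta$ fixed, uniformly in the state and in $\eta,a,b,L$.

By Hoeffding's inequality, $v\cdot s$ is sub-Gaussian with $L^m$ norm at most $C_m\|v\|$. The same holds after centering under any product law on $[-M,M]^n$. The usual fourth-moment identity gives
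$$(\Pi EG)_i=u_i\big(\kappa_iu_i^2-\kappa(u)\big),\qquad\kappa(u)=\sum_i\kappa_iu_i^4.\tag{5}$$

*Lemma 1:* The set $S$ is invariant. On $S$,
$$|r'-1|\le(1-\alpha/2)|r-1|+3\gamma\|G\|,\qquad u'=\frac{u+\sigma hG}{\|u+\sigma hG\|},\tag{6}$$
where $0.1\le h/\gamma\le2.5$, $|h/\gamma-1|\le C|r-1|$, and $h\|G\|\le1/2$. If $1-u_j^2\le n^{-1/8}$ and $|r-1|\le n^{-1/8}$, then $|r'-1|\le n^{-1/8}$.

*Proof:* We have $z'=mz+\sigma\gamma r^3G$, where $m=1+\alpha(1-r^2)\in[2/3,3/2]$. Also, $\gamma\|G\|\le\gamma\Gamma\le0.4\alpha$. Hence
$$r(1+\alpha-1.4\alpha r^2)\le r'\le r(1+\alpha-0.6\alpha r^2).$$
On $[0.4,\sqrt{5/3}]$, the right side is increasing and fixes the upper endpoint. The left side is concave and is at least $0.4$ at both endpoints. This proves invariance.

Next, $mr-1=(r-1)(1-\alpha r(r+1))$ and $0.56\le r(r+1)\le3$. This gives (6) and the stated bounds, with $h=\gamma r^2/m$.

If $1-u_j^2\le n^{-1/8}$, then $|u\cdot s|\le Cn^{7/16}$. Thus $3\gamma\|G\|\le C\alpha n^{-3/16}\le\alpha n^{-1/8}/2$, which proves the last assertion. ∎

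Let $\phi$ have an $A$-Lipschitz gradient on the unit ball. Taylor's formula and (6) give
$$\big|\phi(u')-\phi(u)-\sigma h\nabla\phi(u)\cdot\Pi G\big|\le C\big(\|\nabla\phi(u)\|+A\big)\gamma^2\|G\|^2.\tag{7}$$

*Lemma 2:* We have $cn\le D\le Cn$, and
$$P(|v\cdot s|>t)\le2\exp\{-t^4/(D\|v\|^4)\}\qquad(v\ne0,\ t>0).\tag{8}$$
For each $j$, there is a product law whose mean $y$ satisfies $y_j=0$, $|y_i|\le M$, and $\|y\|^2\ge cn$, and whose relative entropy with respect to the law of $s$ is $(1+o(1))\|y\|^4/D$.

*Proof:* Hoeffding's lemma gives $I(y)\ge\|y\|^2/(2M^2)$, and $I=\infty$ outside $[-M,M]^n$. Where $I$ is finite,
$$\|y\|^4/I(y)\le2M^2\|y\|^2\le2M^4n.\tag{9}$$
Taking all $y_i$ equal to a small positive constant gives $D\ge cn$.

For $0<t<\operatorname{ess\,sup}v\cdot s$, tilt the law of $s$ exponentially in the direction $v$ so that its mean $y$ satisfies $v\cdot y=t$. Chernoff's bound gives $P(v\cdot s>t)\le e^{-I(y)}$, and $I(y)\ge\|y\|^4/D\ge t^4/(D\|v\|^4)$. For the remaining $t$, the probability is zero. Applying this also to $-v$ proves (8).

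Finally, choose $y$ with ratio at least $(1-1/n)D$ in (3). By (9), $\|y\|^2\ge cn$. Multiply $y$ by $1-1/n$ and set $y_j=0$. This does not increase $I(y)$, and it changes $\|y\|^4$ by a factor $1-O(1/n)$. Each $y_i$ is now interior to the convex hull of the support of $s_i$. The exponential tilt with mean $y$ therefore exists, and it is a product law with relative entropy $I(y)$. ∎

Fix $j$. Put $v=(z_i/z_j)_{i\ne j}$, $q=q_j=\|v\|^2$, $\xi=s_j$, $s_\perp=(s_i)_{i\ne j}$, and $T=v\cdot s_\perp$.

*Lemma 3:* There is a constant $C_0$ such that, for $q\le1$,
$$q'-q\le hu_j^2\langle Z\rangle,\qquad Z=2\sigma(\xi+T)^3(T-\xi q)+C_0n^{-1}(1+T^6).\tag{10}$$
Moreover, $Ee^{\beta Z}\le1$ in each of the following cases.

1. $\sigma=1$, $j\in Q$, $n^{-3/4}\le q\le\delta^{-1}n^{-1/2}$, and $0\le\beta\le(1-\delta)\omega(q)$, where $\delta\in(0,1)$.
2. $\sigma=-1$, $\kappa_j<0$, $n^{-3/4}\le q\le q_0$, and $0\le\beta\le\beta_0$, where $q_0,\beta_0>0$ depend only on $\mathscr L$.

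*Proof:* Let $\tilde h=hu_j^2$, $F=\langle(\xi+T)^3(s_\perp-\xi v)\rangle$, and $F_0=\langle(\xi+T)^3\xi\rangle$. Then
$$v'-v=\sigma\tilde hF/(1+\sigma\tilde hF_0).$$
Since $|T|\le M\sqrt{nq}$, we have $|\tilde hF_0|\le Cn^{-1/2}$. Consequently,
$$q'-q\le2\sigma\tilde h\,v\cdot F+4\tilde h^2\big(|v\cdot F||F_0|+\|F\|^2\big).$$
By Jensen's inequality, the expression in parentheses is at most $Cn\langle1+T^6\rangle$. As $\tilde h\le Cn^{-2}$, this proves (10).

Independence gives $E(\xi+T)^3(T-\xi q)=-\kappa_jq+ET^4-3q^2$. It follows that
$$EZ=-2\sigma\kappa_jq+O(q^2+n^{-1}),\qquad EZ^2=4\mu_jq+O(q^{3/2}+n^{-1}).$$
Also, $\|Z\|_{L^m}\le C_m(\sqrt q+n^{-1})$ and $n^{-1}T^6\le M^2qT^4$.

In case 1, $q=o(1)$, so $Z\le(2+\delta/2)T^4+C_\delta$. Since $(1-\delta)(1+\delta/4)^2\le1-\delta/2$, (8) gives
$$Ee^{(1+\delta/4)\beta Z_+}\le C_\delta\,E\exp\Big\{\frac{(1-\delta/2)T^4}{Dq^2}\Big\}=O(1).$$
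Hölder's inequality then yields $E|Z|^3e^{\beta Z_+}=O(q^{3/2})$. From $e^t\le1+t+t^2/2+|t|^3e^{t_+}$, we obtain
$$Ee^{\beta Z}\le1+\beta\big[-2\kappa_jq+2\beta\mu_jq+o(q)\big]\le1,$$
because $\beta\mu_j\le(1-\delta)\kappa_j$.

In case 2, choose $q_0\le1$ with $C_0M^2q_0\le1$. The term $-2T^4$ then makes $Z\le C$. For $\beta\le1$, this gives
$$Ee^{\beta Z}\le1+\beta EZ+C\beta^2EZ^2\le1+\beta\big[-2|\kappa_j|q+C(q^2+\beta q+n^{-1})\big].$$
The bracket is negative when $q_0$ and $\beta_0$ are small enough. ∎

*Lemma 4:* Let $\eta(k)$ be nonincreasing and satisfy (2), and put $\varepsilon_k=\eta(k)b/L$. If $z(0)\in\mathcal C_j$, then
$$P(\tau_j\le t)\le2\sum_{0\le k<t}e^{-V/\varepsilon_k}.$$
Here $V=(1-\delta)V_j$ if $\sigma=1$ and $j\in Q$, and $V=c$ if $\sigma=-1$ and $\kappa_j<0$.

*Proof:* We may assume $\delta<1/2$. For $\sigma=1$, take $\bar q=\delta^{-1}n^{-1/2}$ and $W(q)=(1-2\delta)\int_0^q\omega$. By (4), $W(\bar q)\ge(1-C\delta)V_j$. For $\sigma=-1$, take $\bar q=\min\{q_0,\tan^2\vartheta\}$ and $W(q)=\beta_0q/3$.

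Stop the process when $q>\bar q$, which happens no later than $\tau_j$. Before that time, concavity of $W$ and (10) give
$$e^{(W(q')-W(q))/\varepsilon_k}\le\prod_{l=1}^Le^{\beta Z_l},\qquad\beta=\frac{dW}{dq}(q)\,\frac{hu_j^2}{\gamma}.$$
For $\sigma=1$, Lemma 1 gives $h/\gamma=1+o(1)$ before the stopping time. For $\sigma=-1$, it gives $h/\gamma\le2.5$. In both cases $\beta$ is in the range of Lemma 3, so the product has conditional mean at most one if $q\ge n^{-3/4}$. If $q<n^{-3/4}$, then (10) gives $q'\le q+C(\gamma+q^2)\le2n^{-3/4}$.

Put $Y_k=\exp\{[W(q(k)\wedge\bar q)-W(\bar q)]/\varepsilon_k\}$. Its exponent is nonpositive, and $\varepsilon_k$ is nonincreasing. Hence, before the stopping time,
$$E[Y_{k+1}\mid z(k)]\le Y_k+\exp\{[Cn^{-3/4}-W(\bar q)]/\varepsilon_k\}.$$
The last term with $k=0$ also bounds $Y_0$, and $Y_k=1$ at the stopping time. Optional stopping proves the claim, after $\delta$ is replaced by a small multiple of itself. ∎

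From now on, $\sigma=1$. A *control* replaces the law of each sample at state $z$ by a law with relative entropy $H(z)<\infty$. The samples in a block remain independent. The controlled process is denoted by $\tilde P$ and $\tilde E$, and $\Delta$ denotes a one-step increment. Put $N=\lceil n^3/\gamma\rceil$.

*Lemma 5:* Let $\tau$ be the exit time from $\mathcal A\subset S$. Suppose that $U:S\to[0,1]$ satisfies $\tilde E\Delta U\le-\gamma\max\{H,n^{-2}\}$ on $\mathcal A$. Then
$$\gamma\tilde E\sum_{k<\tau}\max\{H(z(k)),n^{-2}\}\le U(z(0)).\tag{11}$$
If also $\tilde P(z(\tau)\in\mathcal A')\ge\chi\ge1/2$, then
$$P(\tau\le N,\ z(\tau)\in\mathcal A')\ge\exp\Big\{-\frac{U(z(0))/\varepsilon+1}{\chi-1/n}\Big\}.$$

*Proof:* Optional stopping gives (11), and hence $\tilde P(\tau>N)\le1/n$. By the chain rule, the relative entropy of the controlled path up to $\tau\wedge N$ is at most $LU(z(0))/\gamma$. For any event $\mathcal E$ determined by that path, the relative entropy is at least $\tilde P(\mathcal E)\log(1/P(\mathcal E))-\log2$. Apply this to the event in the statement. ∎

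We say that $\mathcal A\to\mathcal A'$ *at cost* $V$ if, from every point of $\mathcal A$, algorithm (1) visits $\mathcal A'$ within $CN$ steps with probability at least $\exp\{-(V+o(n^{-1/2}))/\varepsilon\}$. By the strong Markov property, the costs of a bounded number of successive transitions add. Since $\varepsilon\le n^{-2}$, we have $\varepsilon\log N=o(n^{-1/2})$.

The following control is used several times. Let $\psi$ be a centered polynomial of degree at most four, with bounded coefficients, in two unit linear forms of $s$. Let $\bar\psi$ be $\psi1_{\{|\psi|\le n^{1/8}\}}$ minus its mean. For $0<\nu=O(n^{-1/4})$, the *$(\nu,\psi)$-tilt* has density $1+\nu\bar\psi=1+o(1)$. The truncated event has probability at most $Ce^{-n^c}$. Therefore
$$H=\tfrac12\nu^2(E\psi^2+o(1)),\qquad\tilde E\|G\|^2\le Cn,\qquad\tilde EG=EG+\nu d+O(n^{-2}),\tag{12}$$
where $d=E[\psi(u\cdot s)^3s]$. Testing against unit vectors shows that $\|d\|\le C$. Under this control, and also without control, the mean of $\gamma^2\|G\|^2$ is $O(\gamma/n)$.

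For $j\in Q$, put $\varrho=1-u_j^2$. By (5), there is a constant $\theta\in(0,1/8)$ such that
$$u_j(\Pi EG)_j=u_j^2\Big(\kappa_ju_j^2\varrho-\sum_{i\ne j}\kappa_iu_i^4\Big)\ge c\varrho\qquad\text{for }\varrho\le4\theta.\tag{13}$$
Define
$$\mathcal B_j=\{z\in S:1-u_j^2\le\theta\},\qquad\mathcal F=\Big\{z\in S:\sum_iu_i^4\le n^{-7/10}\Big\}.$$
The set $\mathcal F$ is disjoint from all cones.

*Lemma 6:* For $j\in Q$, $\mathcal B_j\to\mathcal C_j$ at cost $0$.

*Proof:* Use no control. Let $\Phi=\varrho+(b/a)|r-1|$ and $\mathcal A=\{\varrho\le4\theta\}\setminus\mathcal C_j$. Recall that $b/a=\gamma/\alpha\le n^{-2}$. By (6), (7), and (13), on $\mathcal A$,
$$E\Delta\Phi\le-c\gamma(\varrho+|r-1|)+C\gamma/n\le-c\gamma n^{-3/4}.$$
By optional stopping, the probability of leaving $\mathcal A$ with $\varrho>4\theta$ is at most $(\theta+n^{-2})/(4\theta)\le1/3$. Apply Lemma 5 with $U=\Phi/n$. ∎

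*Lemma 7:* We have $S\to\bigcup_{j\in Q}\mathcal B_j$ at cost $0$. For each $j\in Q$, we also have $\mathcal F\to\mathcal B_j$ at cost $0$.

*Proof:* Let $j\in Q$, $z\notin\mathcal B_j$, and $p=|u_j|$. With $\mathbf e_j$ the $j$th coordinate vector, put
$$g=\operatorname{sgn}(u_j)\,\Pi\mathbf e_j/\sqrt{1-p^2}.$$
This is a unit vector orthogonal to $u$. Use the $(\nu,\psi)$-tilt with $\psi=(u\cdot s)(g\cdot s)$. Since $\kappa_j>0$, $\kappa_i\ge-2$, and $g_i^2=p^2u_i^2/(1-p^2)$ for $i\ne j$,
$$E\psi^2=1+\sum_i\kappa_iu_i^2g_i^2\ge1-2p^2(1-p^2)\ge1/2.$$
The Cauchy–Schwarz inequality gives $g\cdot d=E(u\cdot s)^4(g\cdot s)^2\ge1/4$. For $\nu\ge n^{-3/4}$, (5), (7), and (12) therefore give
$$\tilde E[\operatorname{sgn}(u_j)u_j']-p\ge h\big[p(\kappa_jp^2-\kappa(u))+c\nu\big].\tag{14}$$

For the first assertion, take $\nu=n^{-3/4}$. At each step, use an index $j\in Q$ that maximizes $\kappa_ju_j^2$. Then $\kappa(u)\le\kappa_jp^2$. Thus $Y=\max_{i\in Q}\sqrt{\kappa_i}|u_i|$ has drift at least $c\gamma\nu$ outside $\bigcup_{i\in Q}\mathcal B_i$. Since $H\le C\nu^2$, Lemma 5 applies with
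$$U=C\nu\big(\max_{i\in Q}\sqrt{\kappa_i}-Y\big)=O(n^{-3/4}).$$

For the second assertion, keep $j$ fixed and take $\nu=n^{-9/20}$. Let $R=\sum_{i\ne j}u_i^4$ and $\mathcal A=\{R\le n^{-2/3}\}\setminus\mathcal B_j$. On $\mathcal A$, the right side of (14) is at least $c\gamma(p^3+\nu)$.

The function $\Psi(t)=\int_t^1(\nu+\zeta_+^3)^{-1}d\zeta$ is decreasing, and its second derivative is bounded by $3\nu^{-4/3}$ in absolute value. Therefore
$$\tilde E\Psi(|u_j'|)-\Psi(p)\le-c\gamma+C\nu^{-4/3}\gamma/n\le-c\gamma/2.$$
Since $\Psi(0)\le C\nu^{-2/3}$, the exit time from $\mathcal A$ satisfies $\gamma\tilde E\tau\le Cn^{3/10}$. The drift condition of Lemma 5 holds with $U=C\nu^2\Psi(p)=O(n^{-3/5})$.

It remains to show that the exit is into $\mathcal B_j$. The expression $\psi(u\cdot s)^3$ is a polynomial in $s_j$ and $u\cdot s$ with bounded coefficients. For $i\ne j$, expand it in powers of $u_is_i$. The term of degree zero is independent of $s_i$, so $|d_i|\le C|u_i|$. Also, $\kappa(u)\ge-2R$. Hence (5), (7), and (12) give, on $\mathcal A$,
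$$\tilde E\Delta R\le C\gamma(R^{3/2}+R^2+\nu R+n^{-1})\le C\gamma/n.$$
Starting from $\mathcal F$, we obtain $\tilde ER(\tau)\le Cn^{-7/10}=o(n^{-2/3})$. By Markov's inequality, the exit is into $\mathcal B_j$ with probability $1-o(1)$. Lemma 5 finishes the proof. ∎

*Lemma 8:* For $j\in Q$, $\mathcal C_j\to\mathcal F$ at cost $V_j$.

*Proof:* Take $y$ from Lemma 2 and put $\hat y=y/\|y\|$. Then $\hat y_j=0$ and $|\hat y_i|\le Cn^{-1/2}$. In this proof, let
$$p=|\hat y\cdot u|,\qquad\varsigma=\operatorname{sgn}(\hat y\cdot u),\qquad p_*=\big(\mu_j/(2\kappa_jD)\big)^{1/4}.$$
Fix $\delta$ so small that $\delta n^{-1/4}<p_*<p_1$, where $p_1=\delta^{-1}n^{-1/4}$.

*Step 1: Reaching $p\ge p_1$.* Let
$$\mathcal A=\{p<p_1,\ \varrho\le n^{-1/8},\ |r-1|\le n^{-1/8}\}.$$
This set contains $\mathcal C_j$. By Lemma 1, its last constraint still holds at the exit time, and $h/\gamma=1+o(1)$ on it. Define
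$$f(t)=\begin{cases}(2\kappa_j/\mu_j)\max\{t,\delta n^{-1/4}\},&t<p_*,\\1/(Dt^3),&t\ge p_*.\end{cases}$$
This function is $C$-Lipschitz. Substituting $q=t^2$ in (4) gives $\int_0^\infty f\le(1+C\delta^2)V_j$. Write $\Lambda=\tilde E[\varsigma\hat y\cdot u']-p$ for the drift under the following control.

If $p<p_*$, use the $(\nu,\psi)$-tilt with $\nu=f(p)\asymp n^{-1/4}$ and with $\psi$ equal to $\varsigma(u\cdot s)^3(\hat y\cdot s)$ minus its mean. Since $\varrho=o(1)$ and $\hat y_j=0$,
$$\varsigma\hat y\cdot d=E\psi^2=\mu_j+o(1).$$
Inserting $\Pi$ before $d$ changes this by $O(p)$. By (5), $\varsigma\hat y\cdot\Pi EG=-(\kappa_j+o(1))p+O(n^{-1/2})$. As $\kappa_jp\le\nu\mu_j/2$, (7) and (12) give
$$\Lambda\ge(1-o(1))\gamma\nu\mu_j/2,\qquad H=(1+o(1))\nu^2\mu_j/2\asymp n^{-1/2}.$$

If $p\ge p_*$, use the product law of Lemma 2. In every $L^m$ norm, $u\cdot s=\varsigma p\|y\|+O(1)$ and $\hat y\cdot s=\|y\|+O(1)$. Here $p\|y\|\asymp n^{1/4}$, so $\tilde E\|G\|^2=O(n^{5/2})$. By (7),
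$$\Lambda=(1+o(1))\gamma p^3\|y\|^4,\qquad H=(1+o(1))\|y\|^4/D\asymp n.$$

In both cases,
$$f(p)\Lambda\ge(1-o(1))\gamma H,\qquad\gamma^2\tilde E\|G\|^2=o(\gamma H).$$
Let $U=(1+\delta)\int_p^\infty f$. This is a decreasing function of $p$, and $p'\ge\varsigma\hat y\cdot u'$. Hence
$$\tilde E\Delta U\le-(1+\delta)f(p)\Lambda+C\gamma^2\tilde E\|G\|^2\le-\gamma H.$$

We next bound the growth of $\varrho$. For $p<p_*$, (12) and (13) give $\tilde E\Delta\varrho\le O(\gamma n^{-1/4})$. For $p\ge p_*$, we have $\tilde E\Delta\varrho\le C\gamma\tilde E\|G\|=O(\gamma n^{5/4})$. Both bounds are $O(\gamma n^{1/4}H)$. By (11),
$$\tilde E\varrho(\tau)\le n^{-3/4}+O(n^{1/4}V_j)=o(n^{-1/8}).$$
The exit therefore has $p\ge p_1$ with probability $1-o(1)$. By Lemma 5, this step has cost $(1+C\delta)V_j$.

*Step 2: Reaching $\mathcal F$.* Restart time at a state with $p\ge p_1$. Then $\|u(0)\|_1\ge c\sqrt n\,p_1$. There is $c_0>0$ such that $P(s_i\ge c_0)\ge c_0$ and $P(s_i\le-c_0)\ge c_0$ for all laws in $\mathscr L$. Require every sample to satisfy $\operatorname{sgn}(u_i(0))s_i\ge c_0$ for all $i$. This has probability at least $e^{-CnL}$ per step, and it preserves the signs of the coordinates of $u$.

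Define $\tilde u(0)=u(0)$ and $\tilde u(k+1)=\tilde u(k)+\|\tilde u(k)\|h(k)G(k)$. By (6), $\tilde u(k)$ has direction $u(k)$. Put
$$A_k=\sqrt n\sum_{t<k}\|\tilde u(t)\|\,h(t)\,\langle(u(t)\cdot s)^3\rangle.$$
Then
$$|u_i(0)|+c_0A_k/\sqrt n\le|\tilde u_i(k)|\le|u_i(0)|+MA_k/\sqrt n.\tag{15}$$
Let $\zeta_k=p_1+A_k$. By (15), $\|\tilde u(k)\|$ lies between $c(1+\zeta_k)$ and $C(1+\zeta_k)$. Moreover,
$$u(k)\cdot s\ge c_0\|u(k)\|_1\ge c\sqrt n\,\zeta_k/(1+\zeta_k).$$
It follows that $\zeta_{k+1}-\zeta_k\ge c\gamma n^2\zeta_k^3/(1+\zeta_k)^2$.

Since $\gamma n^2\le1$, a value $\zeta$ is doubled within $C(1+\zeta^{-2})/(\gamma n^2)$ steps. Thus $\zeta_k\ge n$ within $C(p_1^{-2}+\log n)/(\gamma n^2)\le N$ steps. At that time, (15) gives $|u_i|\le Cn^{-1/2}$ for all $i$, so $z\in\mathcal F$. The required samples have probability at least
$$\exp\{-C(\delta^2n^{-1/2}+n^{-1}\log n)/\varepsilon\}.$$

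The total cost is $(1+C\delta)V_j$, with $C$ independent of $\delta$. Since $\delta$ is arbitrarily small, the lemma follows. ∎

Lemmas 6–8 give, for all $i,j\in Q$,
$$S\to\bigcup_{l\in Q}\mathcal C_l\ \text{ at cost }0,\qquad\mathcal C_j\to\mathcal F\ \text{ at cost }V_j,\qquad\mathcal F\to\mathcal C_i\ \text{ at cost }0.\tag{16}$$

*Proof of Theorem 1:* Lemma 4, with tolerance $\delta/4$, gives
$$P(\tau_j\le e^{(1-\delta)V_j/\varepsilon})\le4e^{-3\delta V_j/(4\varepsilon)}.$$
The sets $\mathcal F$ and $\mathcal C_l$, $l\ne j$, lie outside $\mathcal K_j$. By (16), $S\to S\setminus\mathcal K_j$ at cost $V_j$. Successive trials of length $CN$ give
$$P(\tau_j>t)\le\exp\big\{-\lfloor t/(CN)\rfloor\,e^{-(1+\delta/4)V_j/\varepsilon}\big\}.$$
At $t=e^{(1+\delta)V_j/\varepsilon}$, this is at most $\exp\{-e^{\delta V_j/(2\varepsilon)}\}$. Since $V_j/\varepsilon\ge cn^{3/2}$, the two error probabilities sum to at most $e^{-\delta V_j/(2\varepsilon)}$. ∎

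*Proof of Theorem 2:* By (16), each of the sets $\mathcal F$ and $\mathcal C_i$, $i\in Q$, is reached within $CN$ steps with a positive probability that is uniform over $S$. This proves part 1.

Since $\mathscr L$ is finite, $\Theta=V^*-V^\circ\ge cn^{-1/2}$. By (16), $S\to\bigcup_{j\in J}\mathcal C_j$ at cost $V^\circ$. Divide the trajectory into alternating waits and stays. A wait ends on entering some $\mathcal C_j$ with $j\in J$. The following stay ends on leaving $\mathcal K_j$.

Conditionally on the past, each wait is stochastically dominated by a fixed multiple of a geometric variable, with mean at most $t_1=e^{(V^\circ+\Theta/4)/\varepsilon}$. By Lemma 4, each stay exceeds $t_2=e^{(V^*-\Theta/4)/\varepsilon}$ with conditional probability at least $1/2$. By the strong law of large numbers, the upper limit of the fraction of time spent waiting is almost surely at most $2t_1/t_2=2e^{-\Theta/(2\varepsilon)}$. This proves part 2. ∎

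*Proof of Theorem 3:* Apply Lemma 4 with $\sigma=-1$ and $t=e^{V/(3\varepsilon)}$. ∎

*Proof of Theorem 4:* Lemmas 5–8 use only one-step estimates, and their Lyapunov functions do not depend on $\eta$. Hence (16) remains valid when $\eta$ varies within a factor $1+1/n$ during a trial; the rate may be frozen afterwards. For fixed $n$, a trial starting at time $k$ has length at most a constant multiple of $\log k$. The condition therefore holds for all sufficiently large $k$.

In part 1, such a trial visits $\mathcal F$ with conditional probability at least $(k+k_0)^{-(1+\delta/2)V^*/\lambda}$. In part 2, it visits $\bigcup_{j\in J}\mathcal C_j$ with conditional probability at least $(k+k_0)^{-(V^\circ+\delta V^*/2)/\lambda}$. Both exponents exceed $-1$, so the sums over successive trials diverge. By the conditional Borel–Cantelli lemma, the respective sets are visited infinitely often. This proves part 1.

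In part 2, Lemma 4 shows that the probability of ever leaving $\mathcal K_j$ after a visit to $\mathcal C_j$, $j\in J$, at time $k_1$ is at most
$$2\sum_{k\ge k_1}(k+k_0)^{-(1-\delta/2)V^*/\lambda}.$$
The series converges, so this is at most $1/2$ for large $k_1$. Almost surely, one of the infinitely many visits is therefore followed by no exit. ∎
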